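# Strong exponential lower bounds on satisfiable formulas for DPLL with randomized small-memory heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DPLL algorithm asks a heuristic which variable to split on and which value to try first. Gaevoy proved that a deterministic one-pass heuristic with $o(n/\log n)$ bits of memory leads to $2^{N/\operatorname{polylog}N}$ recursive calls on some satisfiable formulas with $N$ variables and length $n=\Theta(N\log N)$.

We show that for every $\varepsilon\in(0,1)$ there are $k$, $\delta>0$ and distributions on uniquely satisfiable $k$-CNF formulas of length $n=\Theta(N\log N)$ with the following property. If a *randomized* heuristic makes $p$ passes over the list of clauses with $s\ge\log n$ bits of memory, where $ps\le\delta n$, then DPLL makes at least $2^{(1-\varepsilon)N}$ calls, except with probability $2^{-\delta n/\max(ps,n^\varepsilon)}$. The memory bound is optimal up to a constant factor, and the exponent of the running time is optimal up to $\varepsilon$. We also treat randomized offline heuristics that use $\log n-5\log\log n$ binary work cells and halt with probability one. For each of them we find satisfiable formulas on which the same time bound holds with probability at least $1/2-o(1)$.

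**Keywords:** DPLL · SAT · streaming algorithms · randomized space-bounded computation · communication complexity

## 1 Introduction

DPLL algorithms [4, 5] decide satisfiability by backtracking. A heuristic selects a variable and a value, the algorithm recurses on the simplified formula, and it tries the other value only if this fails. On an unsatisfiable formula the recursion tree is a tree-like resolution refutation, so the heuristic is irrelevant to lower bounds. Pudlák and Impagliazzo [14] found unsatisfiable $k$-CNFs in $N$ variables that require $2^{(1-\varepsilon)N}$ calls, where $\varepsilon\to0$ as $k\to\infty$.

On satisfiable formulas the heuristic has to be restricted, since otherwise it could compute a solution. Alekhnovich, Hirsch and Itsykson [1] obtained exponential bounds for myopic heuristics, which see only part of the formula, and for drunken heuristics, which choose the value by a fair coin. These bounds were extended to cut heuristics [10] and to splitting by parities [9]. Pudlák, Scheder and Talebanfard [15] gave uniquely satisfiable formulas on which PPSZ, whose guesses are also fair coins, succeeds with probability at most $2^{-(1-\varepsilon)N}$. There are also one-pass space lower bounds for deciding satisfiability [2, 19]. They concern a single computation, whereas DPLL calls its heuristic repeatedly and can recover from mistakes.

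The closest work is that of Gaevoy [8], who lets the heuristic read the entire formula but bounds its memory. His main theorem concerns deterministic one-pass heuristics with $o(n/\log n)$ memory, where $n$ is the input length. For each such heuristic it gives two formulas that have opposite unique solutions and receive the same answer. On one of them DPLL makes $2^{N/\operatorname{polylog}N}$ calls. He deduces the same bound for deterministic offline heuristics with $(1-\varepsilon)\log n$ binary cells, and leaves the randomized case open.

*Our contribution.* Theorem 1 gives a lower bound for every randomized heuristic that two players, holding a prefix and a suffix of the clause list, can simulate with $\delta n$ bits of communication per call. The hard distribution does not depend on the heuristic. The table compares the consequences (Corollaries 1 and 2) and Theorem 3 with [8].

| | Gaevoy [8] | This paper |
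|---|---|---|
| Heuristic | deterministic | randomized |
| Online memory $s$ | one pass, $o(n/\log n)$ | $p$ passes, $s\ge\log n$, $ps\le\delta n$ |
| Offline cells, always halting | $(1-\varepsilon)\log n$ | $\log n-2\log\log n-O(1)$ |
| Offline cells, halting with probability one | not treated | $\log n-5\log\log n$ |
| Recursive calls | $2^{N/\operatorname{polylog}N}$ | $2^{(1-\varepsilon)N}$ |

The clause width $k$ and the constant $\delta$ depend on $\varepsilon$. For online heuristics the probability of a shorter run is at most $2^{-\delta n/\max(ps,n^\varepsilon)}$. For offline heuristics that are only required to halt with probability one, we bound it by $1/2+o(1)$. Theorem 2 recovers Gaevoy's statement about opposite solutions, with the new memory and time bounds. As in [8], the order of the clauses is part of the instance.

The online bound is nearly the best possible in both memory and time. With $O(n)$ memory a one-pass heuristic can store and solve the formula, and DPLL never makes more than $2^{N+1}$ calls. The gain of a logarithmic factor in memory matters for natural heuristics. On formulas with $O(N)$ clauses of bounded width, $\Theta(n/\log n)$ bits hold a complete assignment or an occurrence counter for every literal.

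The proof hides the solution in an instance of set intersection and then changes variables by a sparse invertible matrix. After this change, a short run must predict most of the first variables it splits on. We show that such predictions require much communication.

Several ingredients come from earlier work.

- Storing $\Theta(N\log N)$ bits in $O(N)$ clauses is the table-lookup idea of Lupanov [13].
- Substitution of overlapping parities appears in [17]. Our matrix is a relative of the robust expanders of [15], and sparse corrections of the rank are used in [11, 15]. The tree-size argument is a Prover–Delayer argument as in [14].
- Lemma 8 is a form of Razborov's rectangle lemma [16]; see also [3]. Iterating it to plant additional intersections is Klauck's idea [12]. We adapt that idea from finding intersections to predicting linear functions of their encoding.
- Theorem 3 models a probabilistic machine by a Markov chain, as in [6]. It then uses Wilson's theorem [20] and a rescaling in the manner of Sinkhorn [18] and Forster [7].

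*Further research.* We do not know whether the probability bound of Theorem 1 is tight, or whether the probability of a short run in Theorem 3 can be made $o(1)$. Our clause width is $2^{O(1/\varepsilon)}$, which can probably be reduced. Offline memory slightly above $\log n$ remains open. A superpolynomial bound for all logarithmic-space heuristics would separate $\mathsf L$ from $\mathsf{NP}$.

## 2 Small space and communication

Logarithms are binary. A formula is encoded as a list of clauses, and a literal as a sign and a binary index. Thus a formula with $O(N)$ literals that mentions all of $x_1,\dots,x_N$ has length $\Theta(N\log N)$. Whenever the length is bounded by $n$, we also assume that the indices are at most $n$.

A *heuristic* receives a nonempty formula without empty clauses. It returns a variable of the formula and a Boolean value, possibly at random. Its answer has $O(\log n)$ bits.

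Our machines have a read-only input tape, a binary work tape, a write-only output tape and fresh random bits. A *memory configuration* consists of the control state, the contents of the work tape and the position of the work head. With $s$ cells there are $O(s2^s)$ memory configurations.

**Definition 1.** A *$p$-pass online machine* is told the length of its input and scans the input from left to right at most $p$ times. An *offline machine* may move its input head by one cell in either direction. It *always halts* if it halts for every sequence of random bits.

Online machines are required to halt with probability one. No time bounds are imposed on either kind of machine.

**Definition 2.** A heuristic $H$ has *cost at most $C$ on length $n$* if there is a public-coin protocol with the following property. Alice holds a list of clauses $\psi$ and Bob holds a list $\psi'$, of total length at most $n$. They exchange at most $C$ bits. The transcript and the coins determine an answer, which is distributed as $H(\psi\psi')$ whenever the latter is defined.

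Recall that a deterministic protocol with $C$ bits partitions the pairs of inputs into at most $2^C$ rectangles, on each of which the answer is constant.

**Lemma 1.** *A $p$-pass online machine with $s\ge\log n$ cells has cost $O(ps)$. An always halting offline machine with $s$ cells has cost $O(s^22^s+\log n)$.*

*Proof.* Each player simulates the machine while the input head is in that player's part. When the head changes sides, the player sends the memory configuration and the symbols printed since the last message.

In the online case the players first exchange the lengths of their parts. They then send $O(p)$ messages of $O(s)$ bits.

An always halting offline machine cannot visit an input cell twice in the same memory configuration, since repeating the intervening random bits would give an infinite run. So there are $O(s2^s)$ messages. Each has $O(s)$ bits apart from the output, and the output contributes $O(\log n)$ bits in total. ∎

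A machine that only halts with probability one may cross between the two parts arbitrarily often. For such machines we use the following theorem of Wilson [20]. Consider a finite Markov chain, with parallel edges allowed, and a root that is reachable from every state. Choose a spanning tree directed towards the root, with probability proportional to the product of the probabilities of its edges. Then the tree path from any given state to the root is distributed as the loop-erasure of the walk from that state to the root.

**Lemma 2.** *Let $X$ and $Y$ range over finite sets, and let all formulas $\psi_X\psi'_Y$ have length at most $n$. Let $H$ be an offline heuristic that uses $s\le\log n$ cells and halts with probability one on these formulas. For every $\tau>0$ there are a set $\mathcal T$ with $\log|\mathcal T|=O(2^s\log^3n)$, answers $o_T$, and positive functions $f_T(X),g_T(Y)$ for $T\in\mathcal T$, with the following property. For all $X,Y$, if $T$ is drawn with probability proportional to $f_T(X)g_T(Y)$, then $o_T$ is within total variation distance $\tau$ of $H(\psi_X\psi'_Y)$.*

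*Proof.* Observe the machine at the start, after each crossing between the two parts, and when it halts. This gives a Markov chain whose root is the halting state. Every other state records the side, the memory configuration and the number of symbols printed so far. The initial state is kept separate. There are $O(2^s\log^2n)$ states.

An edge specifies the next state and the word printed on the way. We include all edges that respect the counter of printed symbols, whether or not the machine can take them. The graph is then independent of $X,Y$ and has out-degree $n^{O(1)}$.

Runs from a state that violate the space or output bound, or that never cross and never halt, are sent to the root with the empty word. From reachable states such runs have probability zero. The probabilities of the edges leaving any one state depend only on $X$ or only on $Y$.

Now mix the outgoing distribution of each state with the uniform distribution on its edges, giving the latter weight $\theta>0$. All edges then have positive probability. The original walk is almost surely finite, so the distribution of the printed word converges to the original one as $\theta\to0$. Fix $\theta$ so that the distance is at most $\tau$ for all $X,Y$.

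A closed walk prints nothing, because the counter never decreases. Hence erasing loops does not change the printed word. Let $\mathcal T$ be the set of spanning trees directed towards the root. Let $o_T$ be the word on the path of $T$ from the initial state, replaced by a fixed valid answer if it is invalid. The weight of $T$ factors as $f_T(X)g_T(Y)$, and Wilson's theorem gives the required distribution. Finally, a tree chooses one edge for each state, so $\log|\mathcal T|=O(2^s\log^3n)$. ∎

## 3 DPLL and its wrong branches

For a partial assignment $\rho$, the formula $\varphi[\rho]$ is obtained by deleting satisfied clauses and false literals. The order of clauses and the names of variables are kept.

The procedure $\mathrm{DPLL}_H(\varphi)$ is the one studied in [8]:

1. If $\varphi$ is empty, accept. If $\varphi$ contains the empty clause, reject.
2. Compute $(x,b)=H(\varphi)$, using fresh random bits.
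3. If $\mathrm{DPLL}_H(\varphi[x=b])$ accepts, accept. Otherwise return $\mathrm{DPLL}_H(\varphi[x=1-b])$.

A *splitting tree* for an unsatisfiable formula is a decision tree, without repeated queries on a path, in which every leaf falsifies a clause. A rejecting call builds such a tree. A tree-like resolution refutation also yields one, with no more leaves than the refutation has.

Suppose that $\varphi$ has $N$ variables and a unique solution $x^*$. The calls whose assignments agree with $x^*$ form a path of $N$ steps, which we call the *main path*. Whenever $H$ proposes a wrong value on the main path, the algorithm builds a complete splitting tree for the wrong branch. In this section we arrange for most early wrong branches to be very large.

Fix $\varepsilon\in(0,1)$ for the rest of the paper. Constants may depend on $\varepsilon$, and $N$ is sufficiently large. Vectors and matrices are over $\mathbb F_2$, and $|a|$ is the Hamming weight of $a$. Put
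$$\beta=\min\Big\{\frac{\varepsilon}{8},\ \frac{1}{3e^{10}22^{11}}\Big\},\qquad J=1+\lceil16/\varepsilon\rceil,\qquad r_j=4^{1-j}\beta N\quad(1\le j\le J).$$
For an $N\times N$ matrix $B$ and a set $S\subseteq[N]$, let
$$K_S=\{a\in\mathbb F_2^N:\ \operatorname{supp}(aB)\subseteq S\}.$$
If $B$ is invertible, then $\dim K_S=|S|$.

**Lemma 3.** *There is a constant $d$ such that for every large $N$ some invertible $N\times N$ matrix $B$ has the following properties.*

1. *Every row has at most $d$ ones.*
2. *If $|a|\le\beta N$, then $|aB|\ge8|a|$.*
3. *If $|S|\le(1-\varepsilon/2)N$, then for some $j\le J$ no vector of $K_S$ has weight in $(r_j/2,r_j]$.*

*Proof.* Let $A=A_0+A_1$, where $A_0$ and $A_1$ are independent. Each row of $A_0$ is a sum of $22$ uniformly random unit vectors, all chosen independently. The entries of $A_1$ are independent and equal $1$ with probability $q=3J/r_J=O(1/N)$.

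*Sparsity.* By Markov's inequality and independence, all rows of $A_1$ have weight at most $2qN$ with probability at least $2^{-N}$.

*Expansion.* Fix $A_1$ and a vector $a$ of weight $w$, where $1\le w\le\beta N$. Then $aA_0$ is a sum of $22w$ random unit vectors. Its distribution has nonnegative Fourier coefficients, since $22w$ is even, so zero is a most likely value. The sum is zero only if the summands split into equal pairs. This has probability at most $(22w-1)!!\,N^{-11w}\le(22w/N)^{11w}$.

Take a union bound over $a$ and over the values of $aA$ of weight at most $9w$. The probability that $|aA|\le9|a|$ for some nonzero $a$ of weight at most $\beta N$ is at most
$$\sum_{1\le w\le\beta N}(eN/w)^{10w}(22w/N)^{11w}\le\sum_{w\ge1}3^{-w}=\frac12.$$

*Gaps.* An *obstruction* consists of vectors $a_1,\dots,a_J$ with $r_j/2<|a_j|\le r_j$, together with a set of at least $\varepsilon N/4$ columns on which all the $a_jA$ vanish. The binary entropy of $u$ is at most $2\sqrt u$, so there are at most $2^{4\sqrt\beta N}\le2^N$ choices of vectors. There are at most $2^N$ sets of columns.

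A nonempty sum of the $a_j$ whose smallest index is $j$ has weight at least $r_j/2-r_j/3\ge r_J/6$. Fix $A_0$. By Fourier inversion, all the $a_jA$ vanish in a given column with probability at most
$$2^{-J}\sum_{\lambda\in\mathbb F_2^J}(1-2q)^{|\sum_j\lambda_ja_j|}\le2^{-J}+e^{-qr_J/3}\le2^{1-J}.$$
The columns of $A_1$ are independent. Hence an obstruction exists with probability at most $2^{2N}2^{-(J-1)\varepsilon N/4}\le2^{-2N}$.

Since $2^{-N-1}>2^{-2N}$, some $A$ is sparse, expands by a factor of $9$, and has no obstruction.

*Invertibility.* Put $B=A+E$, where $E$ is diagonal. Choose the entries of $E$ in order so that every leading principal minor of $B$ is $1$. This is possible because the coefficient of the new entry in each minor is the preceding minor.

Property 1 holds with $d=23+\lceil2qN\rceil$. Since $\operatorname{supp}(aE)\subseteq\operatorname{supp}(a)$, property 2 holds too. Suppose that property 3 fails for $S$, and choose $a_j\in K_S$ with $r_j/2<|a_j|\le r_j$ for every $j$. At least $\varepsilon N/2-2\beta N\ge\varepsilon N/4$ columns lie outside $S$ and outside the supports of all the $a_j$. On these columns $a_jA=a_jB=0$, which is an obstruction. ∎

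Fix such a matrix. For $|S|\le(1-\varepsilon/2)N$, let $r(S)$ be the largest $r_j$ as in property 3, and put
$$V_S=\{a\in K_S:\ |a|\le r(S)\}.$$
All vectors of $V_S$ have weight at most $r(S)/2$, so $V_S$ is a subspace. If $S\subseteq S'$, then $r(S')\le r(S)$, and therefore
$$V_{S'}\cap K_S\subseteq V_S.\tag{1}$$

**Definition 3.** A step from $S$ to $S'=S\cup\{i\}$, where $i\notin S$, is *free* if $V_{S'}\subseteq K_S$. Otherwise it is *forced*.

This notion depends only on $B$, $S$ and $i$.

**Lemma 4.**

1. *A chain of steps through sets of size at most $(1-\varepsilon/2)N$ contains at most $2\beta N$ forced steps.*
2. *If $|S|\le\beta N$, then $V_S=\{a\in K_S:|a|\le\beta N\}$ and $\dim V_S\le|S|/4$. A chain ending in $S$ contains at most $|S|/4$ forced steps.*

*Proof.* A subspace whose vectors have weight at most $w$ has dimension at most $2w$. Indeed, the average weight of its vectors is half the size of its support. In particular, $\dim V_S\le r(S)$.

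For each forced step $S\to S'$ of a chain choose a vector of $V_{S'}\setminus K_S$. These vectors are linearly independent. Those chosen at steps with $r(S')=r_j$ all lie in $V_{S''}$, where $S''$ is the last set of the chain with $r(S'')=r_j$. So there are at most $\sum_jr_j\le2\beta N$ forced steps.

Now let $|S|\le\beta N$. By property 2, a vector $a\in K_S$ with $|a|\le\beta N$ has weight at most $|S|/8$. Hence $r(S)=r_1$ and $\dim V_S\le|S|/4$. All vectors chosen for a chain ending in $S$ lie in $V_S$. ∎

**Definition 4.** Let $F$ be a list of constraints on $y_1,\dots,y_N$, each with at most four arguments. The formula $F\circ B$ expresses $F(Bx)$, constraint by constraint. For each constraint, take all the $x$-variables in the rows of $B$ that correspond to its arguments. Write one clause on all these variables for every assignment to them that violates the constraint.

Thus $F\circ B$ is a $k$-CNF with $k=4d$, and it has $O(1)$ clauses per constraint.

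**Lemma 5.** *Let $F\circ B$ have a unique solution $x^*$. Let $S\to S\cup\{i\}$ be a free step with $|S|+1\le\beta N$. Let $\rho$ be the assignment to $S\cup\{i\}$ that agrees with $x^*$ on $S$ and disagrees with it on $i$. Then every splitting tree for $(F\circ B)[\rho]$ has at least $2^{(1-\varepsilon)N}$ leaves.*

*Proof.* Call an assignment $\pi$ with domain $P$ *consistent* if $\langle aB,\pi\rangle=\langle aB,x^*\rangle$ for all $a\in V_P$. The left side is defined because $aB$ is supported in $P$.

A consistent assignment falsifies no clause. Indeed, suppose it assigns all variables of a clause. Then the unit vectors corresponding to the arguments of that constraint lie in $V_P$. These arguments therefore take the same values as under $x^*$, and the constraint holds.

By (1), both extensions of a consistent assignment along a free step are consistent. In particular, $\rho$ is consistent.

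Along a forced step $P\to P'$, pick $a_0\in V_{P'}\setminus K_P$. The new variable occurs in $a_0B$, so one of its values satisfies the equation for $a_0$. For every $a\in V_{P'}$, either $a$ or $a+a_0$ lies in $V_{P'}\cap K_P$. By (1), this extension is consistent.

Now walk down a splitting tree for $(F\circ B)[\rho]$. At a free step choose a uniformly random child, and at a forced step choose the consistent child. The walk meets no leaf before $\lfloor(1-\varepsilon/2)N\rfloor$ variables are assigned; stop it there. By Lemma 4, it has made at least
$$(1-\varepsilon/2)N-1-\beta N-2\beta N\ge(1-\varepsilon)N$$
random choices. Each endpoint therefore has probability at most $2^{-(1-\varepsilon)N}$. All endpoints lie at the same depth, and the bound follows. ∎

## 4 Lower bounds on satisfiable formulas

We first construct the formulas. Let $\ell$ be a large power of two, and put
$$R=2^\ell,\qquad m=R^{\lceil1/\varepsilon\rceil},\qquad Q=\lceil8/\beta\rceil,\qquad N=(Q+4)mR,\qquad M=mR\ell.$$
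Then $M=\Theta(N\log N)$, $m=o(M)$ and $M^{1-\varepsilon}=o(m)$.

A *position* is a triple $(j,z,c)$ consisting of a *block* $j\in[m]$, a *row* $z\in\{0,1\}^\ell$ and a *column* $c\in[\ell]$. We identify the set of positions with $[M]$. A *transversal* is a set containing exactly one position from each block.

The *lookup circuit* receives a row $z$ and the binary code of a column $c$. It has a node $u_{z'}$ with value $[z=z']$ for every row $z'$. It also has a node $v_\omega$ with value $\omega_c$ for every word $\omega\in\{0,1\}^\ell$.

With gates of fan-in at most two, the indicators of all rows and columns take at most $2R+2\ell$ gates. Each $v_\omega$ takes one more gate: it is constant if $\omega=0$, and otherwise it is the disjunction of an earlier $v_{\omega'}$ and a column indicator. We pad the circuit with constant gates to exactly $4R$ nodes, inputs included.

Take one copy of this circuit for each block. For every block $j$ and row $z$, add $Q$ *tags*
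$$e_{j,z,\kappa}=\sigma_{j,z,\kappa}\wedge u_{j,z}\qquad(\kappa\in[Q]),$$
where the constant bits $\sigma_{j,z,\kappa}$ will be fixed in Lemma 7. There are $N$ nodes altogether, and they are our $y$-variables. A transversal $W$ supplies the inputs of all the circuits. Let $G(W)\in\mathbb F_2^N$ be the resulting vector of node values.

For $X\subseteq[M]$, let $X_{j,z}\in\{0,1\}^\ell$ be the indicator of $X$ on row $z$ of block $j$. For $X,Y\subseteq[M]$, the list $F_{X,Y}$ consists of the following constraints, in this order:

1. the defining equations of all gates and tags;
2. the implications $u_{j,z}\to v_{j,X_{j,z}}$ for all $j,z$;
3. the implications $u_{j,z}\to v_{j,Y_{j,z}}$ for all $j,z$.

Put $\Phi_{X,Y}=F_{X,Y}\circ B$.

**Lemma 6.** *The formula $\Phi_{X,Y}$ has $O(N)$ clauses. It consists of a prefix determined by $X$ and a suffix determined by $Y$. Its solutions are exactly the vectors $B^{-1}G(W)$ for transversals $W\subseteq X\cap Y$.*

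*Proof.* The first two claims follow from the construction. The first group of constraints says that $y=G(W)$ for some transversal $W$. The second group then says that $W\subseteq X$, and the third that $W\subseteq Y$. ∎

For a transversal $W$ and a position $i$, let $W^i$ be obtained by replacing the element of $W$ in the block of $i$ by $i$. Put $\Delta(W,i)=G(W)+G(W^i)$. This vector depends only on the unordered pair formed by $i$ and the replaced element. Put $\alpha=\beta/8$.

**Definition 5.** A vector $a\in\mathbb F_2^N$ is *sensitive* if for every transversal $W$ at least $\alpha M$ positions $i$ satisfy $\langle a,\Delta(W,i)\rangle=1$.

**Lemma 7.** *The bits $\sigma_{j,z,\kappa}$ can be chosen so that every $a$ with $|a|>\beta N$ and $|aB|\le m$ is sensitive.*

*Proof.* Choose the bits independently and uniformly, and fix such a vector $a$. Only $4mR\le\beta QmR/2$ coordinates are not tags, so $a$ has at least $\beta QmR/2$ ones on tags. Call a pair $(j,z)$ *active* if $a$ has a one on some tag $e_{j,z,\kappa}$. The number $A$ of active pairs is at least $\beta mR/2$.

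We can write $\langle a,G(W)\rangle=\sum_{i\in W}\chi(i)$, where
$$\chi(j,z,c)=\chi_0(j,z,c)+\sum_\kappa a_{j,z,\kappa}\,\sigma_{j,z,\kappa}.$$
Here $a_{j,z,\kappa}$ is the coordinate of $a$ at the corresponding tag, and $\chi_0$ does not depend on $\sigma$. For active pairs, the sums over $\kappa$ are independent uniform bits.

Fix $b\in\{0,1\}^m$. For each active pair $(j,z)$, consider the fraction of columns $c$ with $\chi(j,z,c)\ne b_j$. These fractions are independent, lie in $[0,1]$ and have mean $1/2$. By Hoeffding's inequality, their sum is at least $A/4$ except with probability $e^{-A/8}\le e^{-\beta mR/16}$. In that case at least $\ell A/4\ge\alpha M$ positions $(j,z,c)$ satisfy $\chi(j,z,c)\ne b_j$.

Since $B$ is invertible, there are at most $(N+1)^m2^m=2^{o(mR)}$ pairs $(a,b)$. Hence some $\sigma$ works for all of them. Given $W$, take $b_j$ to be the value of $\chi$ on the element of $W$ in block $j$. Then $\langle a,\Delta(W,i)\rangle=\chi(i)+b_j$ for every position $i$ of that block. ∎

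We fix these bits and turn to the distribution of $X$ and $Y$. For $P\subseteq[M]$, the distribution $\mu_P$ has $(X_i,Y_i)=(1,1)$ for $i\in P$. Each $i\notin P$ independently receives a uniform owner $O_i\in\{\text{Alice},\text{Bob}\}$ and a uniform bit $Z_i$. We set $(X_i,Y_i)=(Z_i,0)$ if the owner is Alice, and $(X_i,Y_i)=(0,Z_i)$ otherwise. Thus $X\cap Y=P$.

The next lemma is essentially due to Razborov [16]. We prove it in the form that we need.

**Lemma 8.** *Let $0<\eta<1$ and $\gamma=\eta^3/50$. If a rectangle $\mathcal R$ satisfies $\mu_P(\mathcal R)\ge2^{-\gamma M}$, then all but at most $\eta M$ positions $i\notin P$ satisfy*
$$\mu_{P\cup\{i\}}(\mathcal R)\ge(1-\eta)\mu_P(\mathcal R).$$

*Proof.* Write $\mu=\mu_P(\mathcal R)$ and $M'=M-|P|$. Take all entropies $\mathbf H$ conditioned on the event $(X,Y)\in\mathcal R$. Then $\mathbf H(O,Z)\ge2M'-\gamma M$, so $\mathbf H(Z\mid O)\ge M'-\gamma M$. By subadditivity, the nonnegative numbers $\zeta_i=1-\mathbf H(Z_i\mid O)$ sum to at most $\gamma M$. Thus $\zeta_i\le\eta^2/50$ for all but at most $\eta M$ positions. Fix such a position $i$.

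Under $\mu_P$, given the owners of the other positions, the other coordinates of $X$ are independent of those of $Y$. So if $(X_i,Y_i)$ is set to $(b,b')$, the probability of $\mathcal R$ factors as $f_bg_{b'}$. The nonnegative numbers $f_0,f_1,g_0,g_1$ depend on those owners. Averaging over the owners gives
$$\mu=\tfrac14\,\mathbb E[2f_0g_0+f_1g_0+f_0g_1],\qquad\mu_{P\cup\{i\}}(\mathcal R)=\mathbb E[f_1g_1].$$

Put $\Gamma=\mathbb E\big[|f_0-f_1|g_0+f_0|g_0-g_1|\big]$. Conditioned on $\mathcal R$, the mean of $|\Pr[Z_i=0\mid O]-\Pr[Z_i=1\mid O]|$ equals $\Gamma/(4\mu)$. The inequalities of Pinsker and Jensen give $\Gamma/(4\mu)\le\sqrt{2\zeta_i}\le\eta/5$.

We have $\mu\le\mathbb E[f_0g_0]+\Gamma/4$ and
$$f_1g_1\ge\min(f_0,f_1)\min(g_0,g_1)\ge f_0g_0-|f_0-f_1|g_0-f_0|g_0-g_1|.$$
Hence $\mathbb E[f_1g_1]\ge\mu-5\Gamma/4\ge(1-\eta)\mu$. ∎

From now on $\eta=\alpha/200$ and $\gamma=\eta^3/50$. The distribution $\mathcal D_N$ chooses a uniform transversal $W$, draws $(X,Y)$ from $\mu_W$, and outputs $\Phi_{X,Y}$. By Lemma 6, this formula has the unique solution $B^{-1}G(W)$.

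**Definition 6.** An *$h$-prediction* is an $h$-dimensional subspace $U\subseteq\mathbb F_2^N$ whose nonzero vectors are all sensitive, together with a linear map $\lambda:U\to\mathbb F_2$. It is *correct* for $W$ if $\langle a,G(W)\rangle=\lambda(a)$ for all $a\in U$.

**Lemma 9.** *Let $1\le h\le\alpha\eta m/6$. Take at most $2^{\gamma M/2}$ pairwise disjoint rectangles, each labelled with an $h$-prediction. Let $W$ be uniform and $(X,Y)\sim\mu_W$. The probability that $(X,Y)$ lies in a rectangle whose label is correct for $W$ is at most $3\cdot2^{-0.87h}$.*

*Proof.* We plant further intersections, and then use the symmetry between old and new ones. Put $g=\lceil2h/\alpha\rceil$, so that $g\le3h/\alpha\le\eta m/2$. Let $I=(i_1,\dots,i_g)$ consist of independent uniform positions.

Call the pair $(W,I)$ *proper* if the positions of $I$ lie outside $W$ and in distinct blocks. Let $\mathcal R$ be a rectangle with label $(U,\lambda)$. Call $(W,I)$ *good for $\mathcal R$* if it is proper and no nonzero $a\in U$ is orthogonal to all of $\Delta(W,i_1),\dots,\Delta(W,i_g)$.

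*Planting.* Fix $W$ and $\mathcal R$ with $\mu_W(\mathcal R)\ge2^{-3\gamma M/4}$. Add the positions of $I$ to the intersection one at a time. Suppose that each addition so far has kept at least a $1-\eta$ fraction of the measure of $\mathcal R$. Since $g=o(M)$, the measure is still at least $2^{-\gamma M}$, and Lemma 8 applies. The next position is an exception in that lemma with probability at most $\eta$. It lies in $W$ or in an already used block with probability at most $m/M+g/m\le\eta$.

Therefore, with probability at least $(1-2\eta)^g\ge e^{-0.06h}$, the pair is proper and
$$\mu_{W\cup I}(\mathcal R)\ge(1-\eta)^g\mu_W(\mathcal R)\ge e^{-0.03h}\mu_W(\mathcal R).$$
By sensitivity, the probability that some nonzero $a\in U$ is orthogonal to all the $\Delta(W,i_l)$ is at most
$$2^h(1-\alpha)^g\le(2/e^2)^h\le\tfrac12e^{-0.06h}.$$
Subtracting this probability, we obtain
$$\mu_W(\mathcal R)\le2e^{0.09h}\;\mathbb E_I\big[\mathbf 1_{\rm good}\,\mu_{W\cup I}(\mathcal R)\big].\tag{2}$$

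*Swapping.* In a proper pair we may exchange $i_l$ with the element of $W$ in the same block. These $g$ exchanges commute and divide the proper pairs into orbits of size $2^g$. On an orbit, the set $W\cup I$ and all the vectors $\Delta(W,i_l)$ are constant. So goodness is constant as well.

The $l$-th exchange adds $\Delta(W,i_l)$ to $G(W)$. On a good orbit these vectors, viewed as linear maps on $U$, span the dual of $U$. The label is therefore correct for exactly a $2^{-h}$ fraction of the orbit. All pairs $(W,I)$ are equally likely, so
$$\mathbb E_{W,I}\big[\mathbf 1_{\rm correct}\mathbf 1_{\rm good}\,\mu_{W\cup I}(\mathcal R)\big]\le2^{-h}\,\mathbb E_{W,I}\big[\mu_{W\cup I}(\mathcal R)\big].\tag{3}$$

*Summing.* For each $W$, the rectangles with $\mu_W(\mathcal R)<2^{-3\gamma M/4}$ have total measure at most $2^{-\gamma M/4}$. To the other rectangles apply (2), and then (3). Disjointness gives $\sum_{\mathcal R}\mu_{W\cup I}(\mathcal R)\le1$. The probability in question is thus at most
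$$2^{-\gamma M/4}+2e^{0.09h}2^{-h}\le3\cdot2^{-0.87h},$$
where we used $h=o(M)$. ∎

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $k$ and $\delta>0$ such that the following holds for infinitely many $N$. There are $n=\Theta(N\log N)$ and a distribution $\mathcal D_N$ on uniquely satisfiable $k$-CNFs with $N$ variables, $O(N)$ clauses and length at most $n$. For every $C$ with $n^\varepsilon\le C\le\delta n$ and every randomized heuristic $H$ of cost at most $C$ on length $n$,*
$$\Pr\big[\mathrm{DPLL}_H(\Phi)\text{ makes fewer than }2^{(1-\varepsilon)N}\text{ calls}\big]\le2^{-\delta n/C}.$$
*The probability is over $\Phi\sim\mathcal D_N$ and the random bits of $H$.*

*Proof.* Take the distribution defined above, and let $n$ be the largest length of a formula $\Phi_{X,Y}$. Then $n=\Theta(M)$. Choose $\delta$ so that $\delta n\le\gamma M/20$, and put
$$t=\Big\lfloor\frac{\gamma M}{2C}\Big\rfloor,\qquad h=t-\lfloor t/4\rfloor.$$
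We have $t\ge9\delta n/C\ge9$ and $t=O(M^{1-\varepsilon})=o(m)$. In particular, $t\le\min(m,\beta N)$ and $h\le\alpha\eta m/6$.

Replace $H$ by its protocol. A run of DPLL meets each partial assignment at most once. We may therefore draw independent public coins for all partial assignments in advance, without changing the distribution of the run. Fix these coins. It suffices to prove the bound for each fixing.

For $\xi\in\{0,1\}^{\lfloor t/4\rfloor}$, define a deterministic protocol $\Pi_\xi$ on $(X,Y)$. The players maintain a common partial assignment $\rho$, initially empty, and repeat the following $t$ times.

1. They run the protocol of $H$, with the coins attached to $\rho$, on their parts of $\Phi_{X,Y}[\rho]$. They obtain $(x_i,b)$, and abort unless $x_i$ is an unassigned variable.
2. If adding $i$ to the domain of $\rho$ is a free step, they set $x_i=b$. Otherwise they set $x_i$ to the next unused bit of $\xi$.

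By Lemma 4, the string $\xi$ is long enough. The protocol uses at most $tC\le\gamma M/2$ bits.

Suppose that DPLL makes fewer than $2^{(1-\varepsilon)N}$ calls. By Lemma 5, the heuristic is right at every free step among the first $t$ steps of the main path. Let $\xi$ begin with the true values at the forced steps. Then $\Pi_\xi$ follows the main path, and its final assignment agrees with $x^*=B^{-1}G(W)$.

It remains to bound the probability of such agreement for a fixed $\xi$. Consider a rectangle of $\Pi_\xi$ that does not abort. Let $\rho$ be its final assignment and $S$ the domain of $\rho$. We have $\dim K_S=t$ and $\dim V_S\le\lfloor t/4\rfloor$. So there is an $h$-dimensional subspace $U\subseteq K_S$ with $U\cap V_S=\{0\}$.

By Lemma 4, every nonzero $a\in U$ has $|a|>\beta N$. It also has $|aB|\le t\le m$, so it is sensitive by Lemma 7. Label the rectangle with $U$ and $\lambda(a)=\langle aB,\rho\rangle$. If $\rho$ agrees with $x^*$, then
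$$\lambda(a)=\langle aB,x^*\rangle=\langle a,G(W)\rangle,$$
and the label is correct.

Lemma 9 and a union bound over $\xi$ now bound the probability of a short run by
$$2^{t/4}\cdot3\cdot2^{-0.87\cdot3t/4}\le3\cdot2^{-0.4t}\le2^{-t/5}\le2^{-\delta n/C}.\qquad∎$$

In the next two corollaries $\delta'>0$ is a sufficiently small constant. A *short run* is one with fewer than $2^{(1-\varepsilon)N}$ calls.

**Corollary 1.** *Let $H$ be a randomized $p$-pass online heuristic with $s\ge\log n$ cells on inputs of length at most $n$, where $ps\le\delta'n$. Then the probability of a short run on $\mathcal D_N$ is at most $2^{-\delta'n/\max(ps,\,n^\varepsilon)}$.*

*Proof.* By Lemma 1, Theorem 1 applies with $C=\max(O(ps),n^\varepsilon)$. ∎

**Corollary 2.** *Let $H$ be an always halting randomized offline heuristic with $s$ cells on inputs of length at most $n$, where $s^22^s\le\delta'n$. Then the probability of a short run on $\mathcal D_N$ is at most $2^{-\delta'n/\max(s^22^s,\,n^\varepsilon)}$. This covers all $s\le\log n-2\log\log n-\log(1/\delta')$.*

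*Proof.* By Lemma 1, Theorem 1 applies with $C=\max(O(s^22^s+\log n),n^\varepsilon)$. ∎

By averaging, for each such heuristic there is a single formula on which the same bound holds over the random bits alone. On that formula, $T$ independent restarts raise the probability of a short run by a factor of at most $T$. For a deterministic heuristic, the run on that formula is not short.

We next strengthen the main theorem of [8] in its original form.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $k$ and $\delta>0$ such that the following holds for infinitely many $N$ and some $n=\Theta(N\log N)$. For every deterministic heuristic $H$ of cost at most $\delta n$ on length $n$, there are two $k$-CNFs with $N$ variables, $O(N)$ clauses and length at most $n$ such that:*

1. *each has a unique solution, and the two solutions differ in every variable;*
2. *$H$ gives the same answer on both;*
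3. *after a wrong value is substituted for any one variable of either formula, every splitting tree has at least $2^{(1-\varepsilon)N}$ leaves.*

*Proof.* Use one lookup circuit without tags, and put $N=4R+1$. Let $w=B\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Then $w\ne0$. Permuting rows preserves the properties in Lemma 3, so we may assume that $w_N=1$.

Let the nodes of the circuit be the expressions $y_i+w_iy_N$ for $i<N$. Each gate equation then has at most four arguments. Take the $M=2R\ell$ positions $(b,z,c)$ with $b\in\{0,1\}$. After the gate equations, write the constraints
$$(y_N=b\ \wedge\ u_z)\to v_{X_{b,z}}$$
for all $b,z$, and then the same constraints for $Y$. Compose this list with $B$, and let $n=\Theta(M)$ be the largest resulting length.

The solutions correspond to the positions in $X\cap Y$. If $G(z,c)$ is the vector of node values on input $(z,c)$, then the position $(b,z,c)$ gives
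$$y=(G(z,c),0)+bw,\qquad x=B^{-1}(G(z,c),0)+b\mathbf 1.$$

Choose $\delta$ with $\delta n\le\gamma M$. Since $H$ is deterministic and there are finitely many inputs, the coins of its protocol can be fixed without changing any answer. Some rectangle $\mathcal R$ of the resulting protocol has $\mu_\emptyset(\mathcal R)\ge2^{-\gamma M}$.

Lemma 8 holds for any number of positions. It shows that $\mu_{\{i\}}(\mathcal R)>0$ for more than half of the positions $i$. Hence this holds for both $(0,z,c)$ and $(1,z,c)$, for some $z,c$. The corresponding two inputs in $\mathcal R$ give formulas with properties 1 and 2. Every step from $\emptyset$ is free by Lemma 4, so Lemma 5 gives property 3. ∎

Finally, we drop the requirement that an offline machine always halts.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $k$ with the following property. Let $H$ be a randomized offline heuristic that halts with probability one and uses at most $\log n-5\log\log n$ cells on inputs of large length $n$. Then for infinitely many $N$ there is a uniquely satisfiable $k$-CNF with $N$ variables and $O(N)$ clauses on which $\mathrm{DPLL}_H$ makes at least $2^{(1-\varepsilon)N}$ calls with probability at least $1/2-2^{-\Omega(N)}$.*

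*Proof.* Let $N=(Q+1)L$, and name the $y$-variables $u_j$ and $e_{j,\kappa}$, where $j\in[L]$ and $\kappa\in[Q]$. For $X\in\{0,1\}^L$ and $Y\in\{0,1\}^{L\times Q}$, take the constraints $u_j=X_j$, followed by the constraints $e_{j,\kappa}=Y_{j,\kappa}u_j$. Compose them with $B$. The resulting formula has length $\Theta(N\log N)$ and a unique solution $x^*(X,Y)$. The first step of DPLL is free. By Lemma 5, it suffices to find $X,Y$ for which the first answer of $H$ is wrong with the stated probability.

Let $a$ be the $i$-th row of $B^{-1}$. Since $|aB|=1$, Lemma 3 gives $|a|>\beta N$. As $L\le\beta N/2$, the vector $a$ has at least $\beta N/2$ ones on the variables $e_{j,\kappa}$. These involve at least $\beta L/2$ indices $j$. Thus $x^*_i(X,Y)$ is a linear function of $X$ plus the bilinear form
$$\sum_jX_j\sum_\kappa a_{j,\kappa}Y_{j,\kappa},$$
which has rank at least $\beta L/2$. By Lindsey's lemma, for uniform independent $X,Y$ and all functions $f,g$ with values in $[-1,1]$,
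$$\big|\mathbb E\big[f(X)g(Y)(-1)^{x^*_i(X,Y)}\big]\big|\le2^{-\beta L/4}.\tag{4}$$

Apply Lemma 2 with $\tau=2^{-N}$. Put $D=|\mathcal T|$ and write $o_T=(x_{i_T},b_T)$. The space bound gives $\log D=O(n/\log^2n)=o(N)$.

We rescale the functions $f_T$ and $g_T$. On the hyperplane $\sum_T\theta_T=0$ in $\mathbb R^{\mathcal T}$, consider
$$\Psi(\theta)=\mathbb E_X\ln\sum_Te^{\theta_T}f_T(X).$$
The $f_T$ are positive, so $\Psi(\theta)-\max_T\theta_T$ is bounded below. Hence $\Psi$ attains a minimum on the hyperplane. At a minimum point, put
$$\tilde f_T(X)=\frac{e^{\theta_T}f_T(X)}{\sum_{T'}e^{\theta_{T'}}f_{T'}(X)},\qquad\tilde g_T(Y)=\frac{e^{-\theta_T}g_T(Y)}{\sum_{T'}e^{-\theta_{T'}}g_{T'}(Y)}.$$
The partial derivatives of $\Psi$ are the numbers $\mathbb E\tilde f_T$. At the minimum they are equal, and they sum to $1$. So $\mathbb E\tilde f_T=1/D$ for every $T$. Consequently, the positive function $Z(X,Y)=\sum_T\tilde f_T(X)\tilde g_T(Y)$ has mean $1/D$.

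For fixed $X,Y$, the products $\tilde f_T\tilde g_T$ are proportional to $f_Tg_T$. Let $\operatorname{adv}(X,Y)$ be the probability that the answer sampled in Lemma 2 is right, minus the probability that it is wrong. By (4),
$$\mathbb E[Z\cdot\operatorname{adv}]=\sum_T\mathbb E\big[\tilde f_T(X)\tilde g_T(Y)(-1)^{x^*_{i_T}(X,Y)+b_T}\big]\le D\,2^{-\beta L/4}.$$
Hence $\operatorname{adv}(X,Y)\le D^22^{-\beta L/4}=2^{-\Omega(N)}$ for some $X,Y$. On this formula the first answer of $H$ is wrong with probability at least $1/2-2^{-\Omega(N)}-\tau$, as required. ∎
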